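# Constant Time Decisions for EXPected Similarity Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The anomaly detector EXPoSE compares the value of a kernel mean embedding with a threshold. About $\epsilon^{-2}$ randomly chosen points approximate the embedding to accuracy $\epsilon$, whatever the size of the dataset. We ask how many points must be read to reproduce the *decisions* of the full model on all but an $\epsilon$-fraction of the input domain. For the Gaussian kernel and arbitrary data in a ball of radius $R$ bandwidths in $\mathbb R^d$, this number is again independent of the dataset size, but its exponent rises with $R$ in steps governed by the zeros of Laguerre polynomials. For $d\ge2$ it is $\Theta(\epsilon^{-2})$ if $R^2<d-1$. Up to logarithms it is $\epsilon^{-4}$ if $d<R^2<d+1$, and $\epsilon^{-2p}$ on an explicit interval of radii for every integer $p\ge1$. In fixed dimension the exponent grows like $R^2/2$. For $d=1$ it is asymptotically twice as large. Plain subsampling attains these rates, and the lower bounds hold for all algorithms. No margin condition is assumed.

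## 1 Introduction

EXPected Similarity Estimation (EXPoSE) gives a query point $y$ the score
$$\eta_P(y)=\langle\phi(y),\mu[P]\rangle ,$$
where $\phi$ is the feature map of a kernel and $\mu[P]$ is the mean embedding of the normal data. Points scoring below a threshold $\tau$ are reported as anomalies. Schneider, Ertel and Palm [SEP15] showed that $T$ steps of stochastic gradient descent approximate $\mu[P]$ to within $O(T^{-1/2})$, so that training time need not depend on the dataset size $n$. In their experiments the classification error settled after a few hundred steps, well before the model had converged.

Their theorems concern the model, whereas this observation concerns the decisions. A small change of the scores can change many decisions if the score function is nearly flat at the level $\tau$. Can the decisions always be learned in constant time, and are they easier or harder to learn than the model?

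We will see that constant time suffices for bounded data. The decisions cost the same power of $1/\epsilon$ as the model when the bandwidth is large. They cost an arbitrarily high power when it is small.

### 1.1 Contributions & Related Work

Let the kernel be Gaussian with bandwidth one, and let the data lie in the closed ball $B\subset\mathbb R^d$ of radius $R$ about the origin. Write $\eta_n$ for the score function of the full dataset and $A(\eta,\tau)=\{y\in B:\eta(y)<\tau\}$.

**Definition 1:** A *$T$-query algorithm* receives $n$ and $\tau$, reads at most $T$ data points, possibly adaptively and at random, and returns a measurable set $\hat A\subseteq B$. Its *decision error* is
$$\operatorname{vol}\big(\hat A\,\triangle\,A(\eta_n,\tau)\big)/\operatorname{vol}(B).$$
We denote by $T(\epsilon)$ the least $T$ for which some $T$-query algorithm has expected decision error at most $\epsilon$ for all $n$, all datasets in $B$ and all $\tau$.

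We give explicit radii $r_{p,d}$ for which the following holds when $d\ge2$. The tilde hides powers of $\log(1/\epsilon)$.

| Range of $R$ | $T(\epsilon)$ |
|---|---|
| $R^2<d-1$ | $\Theta(\epsilon^{-2})$ |
| $d<R^2<d+1$ | $\tilde\Theta(\epsilon^{-4})$ |
| $d+2<R^2<d+1+\sqrt{2d+2}$ | $\tilde\Theta(\epsilon^{-6})$ |
| $r_{p,d}<R<r_{p+1,d-1}$ | $\tilde\Theta(\epsilon^{-2p})$ |

All of these intervals are nonempty. In the window between two consecutive intervals we show only that the exponent lies between the two adjacent values. For $d=1$ there are no windows: $T(\epsilon)=\Theta(\epsilon^{-4p})$ whenever $R$ lies strictly between the largest zeros of the Hermite polynomials $He_p$ and $He_{p+1}$.

For the embedding itself, the rate $T^{-1/2}$ is minimax optimal [TSM17]. Rates for level sets usually rest on a margin condition, which bounds the measure of $\{|\eta-\tau|\le\delta\}$ by $C\delta^\gamma$ [Pol95, RV09]. Work on fixed bandwidths assumes such a condition [RW10] or a gradient bounded away from zero [CGW17]. We use the standard passage from a margin bound to an error bound, but *derive the worst-case margin exponent from the kernel and the radius*. Measuring anomaly decisions against a reference measure such as volume follows [SHS05].

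General estimates for analytic functions [NSV03] give some positive margin exponent, but not the sharp one. Other uniform sublevel set estimates can be found in [CCW99, PS00, Gre11]. The usual van der Corput argument turns a nonvanishing derivative of order $q$ into a volume bound $\delta^{1/q}$, which here would lose a factor of two in the exponent. Our main tool is the bound $\delta^{2/q}$ for polynomials that have such a derivative *within every hyperplane*.

Closest to our lower bound is the "super-flat" mixture of Polyanskiy and Wu [PW20]. They reweight Gauss–Hermite quadrature by $e^{x^2/2}$ to make a univariate Gaussian mixture flat at one point, and we borrow this device. In higher dimensions we perturb the construction so that it is flat along a whole sphere.

## 2 Problem Description

Throughout, $k(x,y)=\exp(-|x-y|^2/2)$ and $\eta_P(y)=\int k(x,y)\,dP(x)$. For bandwidth $\sigma$, take $R$ to be the radius divided by $\sigma$. Let $\mathcal P$ be the weakly compact set of probability measures on $B$, and let $B'$ be the concentric closed ball of radius $R+2$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $R$ and $p$.

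If $P_T$ is the empirical measure of $T$ independent draws from $P$, then $\|\phi(x)\|=1$ gives
$$\mathbb E\sup_y|\eta_{P_T}(y)-\eta_P(y)|^2\le\mathbb E\|\mu[P_T]-\mu[P]\|^2=\frac{1-\|\mu[P]\|^2}{T}\le\frac1T. \tag{1}$$
The algorithm of [SEP15] uses step sizes $1/t$, and for this kernel its projection is never active. It therefore returns the average of the $T$ sampled feature vectors. We write $\hat\eta_T$ for the resulting score function when the points are drawn independently and uniformly from the dataset.

Let $\ell_j^\alpha$ be the largest zero of the Laguerre polynomial $L_j^{(\alpha)}$, where $j\ge1$ and $\alpha>-1$. We use the following classical facts [Sze75, Gau04].

* **(L1)** $\ell_j^\alpha$ is the maximum of $\int_0^\infty sQ(s)^2s^\alpha e^{-s}ds\big/\int_0^\infty Q(s)^2s^\alpha e^{-s}ds$ over nonzero polynomials $Q$ of degree at most $j-1$.
* **(L2)** $\ell_j^\alpha$ is strictly increasing in $\alpha$, and $\ell_j^\alpha\sim4j$ as $j\to\infty$.
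* **(L3)** For the weight $s^\alpha e^{-s}$, the Gauss rule at the zeros of $L_j^{(\alpha)}$ is exact up to degree $2j-1$. The Radau rule at $0$ and the zeros of $L_j^{(\alpha+1)}$ is exact up to degree $2j$. Both rules have positive weights.

**Definition 2:** For $m\ge1$, the *critical radii* are $r_{1,m}=0$ and
$$r_{2j,m}=\big(2\ell_j^{m/2-1}\big)^{1/2},\qquad r_{2j+1,m}=\big(2\ell_j^{m/2}\big)^{1/2}\qquad(j\ge1).$$

For example, $r_{2,m}^2=m$, $r_{3,m}^2=m+2$ and $r_{4,m}^2=m+2+\sqrt{2m+4}$. The radius $r_{p,1}$ is the largest zero of $He_p$.

**Proposition 1:** For $d\ge2$ and $p\ge1$ we have $r_{p,d-1}\le r_{p,d}<r_{p+1,d-1}$.

**Proof:** Everything follows from (L2), except the second inequality for $p=2j+1\ge3$. Replacing $Q(s)$ by $sQ(s)$ in (L1) shows that $\ell_j^{\alpha+2}\le\ell_{j+1}^\alpha$. Hence $\ell_j^{d/2}<\ell_j^{d/2+1/2}\le\ell_{j+1}^{d/2-3/2}$, as required. ∎

## 3 Sublevel Sets

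This section does not involve kernels. Fix $q\ge1$, and let $f$ be a smooth function with
$$\|D^jf(y)\|\le M\qquad(y\in B',\ 1\le j\le q+1). \tag{2}$$
For a unit vector $v$ put
$$J_f(y,v)=\max_{1\le j\le q}|\partial_v^jf(y)|.$$
This quantity is $M$-Lipschitz in $y$ and $qM$-Lipschitz in $v$.

**Proposition 2:** Let $J_f(y,v)\ge a>0$ and $L=2q(2\delta/a)^{1/q}\le\min\{1,a/(2M)\}$. If the segment $y+[0,L]v$ lies in $B'$, then it contains a point with $|f|\ge\delta$.

**Proof:** For some $j\le q$ we have $|\partial_v^jf|\ge a/2$ on the whole segment. The $j$-th finite difference of $f$ with step $L/j$ thus has modulus at least $(a/2)(L/j)^j$. It also has modulus at most $2^j\max|f|$. Therefore $\max|f|\ge(a/2)(L/(2q))^q=\delta$. ∎

We want to turn this bound $L$ on lengths into a bound of order $L^2$ on volumes. The guiding example is an annulus, whose area is $\pi L^2$ if its longest chord has length $2L$. Mamikon's theorem on sweeping tangents [AM12] generalizes this fact and suggested the next estimate.

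### 3.1 Planar Cells

**Definition 3:** A *cell* is a set
$$S=\{(s,z):s\in I,\ g(s)<z<g(s)+h(s)\},$$
where $I$ is a bounded open interval, $g$ is $C^1$ with monotone derivative, and $h$ is positive, continuous and monotone. A point $(s,z)\in S$ is *$L$-escaping* if the segment of length $L$ that starts there in the direction $(1,g'(s))$ is not contained in $S$.

**Proposition 3:** If $h\le L$, then the $L$-escaping points of $S$ have area at most $24L^2$.

**Proof:** Split $I$ according to the sign of $g'$ and the number $\lambda\in\{1,2,4,\dots\}$ with $\lambda\le(1+g'^2)^{1/2}<2\lambda$. Each $\lambda$ gives at most two intervals. Fix one of them and put $l=L/\lambda$. Segments starting above this interval have horizontal extent at most $l$.

Points with $s$ within $l$ of the right end of the interval have area at most $lL$. For the other $s$ put
$$\alpha(s)=l\,|g'(s+l)-g'(s)|,\qquad\beta(s)=|h(s+l)-h(s)|.$$
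By monotonicity, for $0\le t\le l$,
$$|g(s+t)-g(s)-tg'(s)|\le\alpha(s),\qquad|h(s+t)-h(s)|\le\beta(s).$$
Thus $(s,z)$ does not escape if $\alpha(s)<z-g(s)<h(s)-\alpha(s)-\beta(s)$. The escaping values of $z$ have measure at most $2\alpha(s)+\beta(s)$.

For a monotone function $\varphi$ on an interval, the integral of $|\varphi(s+l)-\varphi(s)|$ is at most $l$ times the oscillation of $\varphi$. On our interval $g'$ oscillates by at most $2\lambda$, and $h$ by at most $L$. The interval therefore contributes at most $lL+4l^2\lambda+lL=6L^2/\lambda$. Summing over all intervals gives the claim. ∎

**Proposition 4:** Let $F(s,z)$ be a polynomial of degree at most $N$, where $N\ge1$. Let $E$ be the intersection of $\{|F|<\delta\}$ with a bounded open rectangle $I\times(z_-,z_+)$. Up to finitely many vertical lines, $E$ is a disjoint union of $O(N^3)$ cells, with an absolute implied constant. Each vertical section of a cell is a connected component of the corresponding section of $E$.

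**Proof:** We may assume $F^2\not\equiv\delta^2$. Let $H$ be the squarefree part of $(F^2-\delta^2)(z-z_-)(z-z_+)$. Remove from $I$ the $O(N^2)$ zeros of the leading coefficient and of the discriminant of $H$ with respect to $z$. Over each remaining interval, the real roots of $H(s,\cdot)$ are simple and form $O(N)$ disjoint analytic graphs. So, apart from the removed lines, $E$ consists of $O(N^3)$ bands between consecutive roots $g$ and $g+h$. The graphs of these roots do not meet $E$.

It remains to cut each band at the isolated zeros of $g''$ and $h'$. By the implicit function theorem, an isolated zero of $g''$ gives an isolated point of the algebraic set
$$H=0,\qquad H_z^2H_{ss}-2H_sH_zH_{sz}+H_s^2H_{zz}=0$$
in $\mathbb R^2$. An isolated zero of $h'$ gives an isolated point $(s,g(s),g(s)+h(s))$ of the set
$$H(s,z_1)=H(s,z_2)=0,\qquad H_s(s,z_1)H_z(s,z_2)=H_s(s,z_2)H_z(s,z_1)$$
in $\mathbb R^3$. Different cuts of the same kind give different points. An algebraic set in $\mathbb R^m$ defined by equations of degree at most $D$ has at most $D(2D-1)^{m-1}$ connected components [Mil64]. Hence there are $O(N^3)$ cuts in total. ∎

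### 3.2 A Hyperplane Estimate

**Proposition 5:** Let $d\ge2$, and let $f$ be a polynomial of degree at most $N$ that satisfies (2). Suppose that for every $y\in B'$, every linear hyperplane contains a unit vector $v$ with $J_f(y,v)\ge a>0$. Then
$$\operatorname{vol}\{y\in B:|f(y)|<\delta\}\le CN^3\delta^{2/q}\qquad(0<\delta\le\delta_0),$$
where $C$ and $\delta_0>0$ depend only on $d,R,q,a,M$.

**Proof:** *Localization.* Given $y_0\in B$, choose a unit vector $e$ with $J_f(y_0,e)\ge a$. Let $K$ be an open cube centered at $y_0$, of diameter $\min\{1,a/(2M)\}$, with an edge parallel to $e$. Then $J_f(\cdot,e)\ge a/2$ on $K$. A bounded number of such cubes cover $B$, so it suffices to treat $E=K\cap\{|f|<\delta\}$. We use orthonormal coordinates $y=(x,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $e$ is vertical.

*A finite set of directions.* Fix a finite set $U$ of unit vectors in $\mathbb R^{d-1}$ that contains the coordinate vectors, and on which no nonzero homogeneous polynomial of degree $1,\dots,q$ vanishes identically. For $u\in U$ and $b\in\mathbb R^{d-1}$ put
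$$v(u,b)=\frac{(u,\langle b,u\rangle)}{(1+\langle b,u\rangle^2)^{1/2}}.$$
We claim that there is $a'\in(0,a/4]$, depending only on $d,q,a,M$, such that
$$\max_{u\in U}J_f(y,v(u,b))\ge a'\qquad(y\in K,\ b\in\mathbb R^{d-1}). \tag{3}$$

If $|b|$ exceeds a large constant $b_0$, then for some coordinate vector $u$ the direction $v(u,b)$ is within $a/(4qM)$ of $\pm e$. In this case $J_f(y,v(u,b))\ge a/4$.

If $|b|\le b_0$, apply the hypothesis to the hyperplane $\{(u,\langle b,u\rangle):u\in\mathbb R^{d-1}\}$. For some $j\le q$, the homogeneous polynomial $u\mapsto D^jf(y)[(u,\langle b,u\rangle)^{\otimes j}]$ reaches modulus $a$ on the unit ball. By equivalence of norms it reaches a fixed multiple of $a$ on $U$. Normalizing the direction costs a factor of at most $(1+b_0^2)^{q/2}$. This proves (3).

*Almost every point escapes.* Put $L=2q(2\delta/a')^{1/q}$, and choose $\delta_0$ so that $L\le\min\{1,a'/(2M)\}$. By Proposition 2, every component of a vertical section of $E$ has length at most $L$.

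For $y\in E$, let $G(y)$ be the lower endpoint of the component containing $y$. The function $G$ is semialgebraic on the open set $E$, so it is differentiable outside a semialgebraic null set [BCR98]. Let $E_u$ be the semialgebraic set of points of differentiability $y$ for which
$$y+[0,L]\,v(u,\nabla_xG(y))\not\subseteq E.$$
By (3) and Proposition 2, the sets $E_u$ with $u\in U$ cover almost all of $E$.

*Slicing.* Fix $u\in U$ and consider a plane $\{(x_0+su,z)\}$ with $x_0\perp u$. It meets $K$ in a rectangle, possibly empty. Proposition 4 divides its intersection with $E$ into $O(N^3)$ cells, each with $h\le L$. On such a cell $G(x_0+su,z)=g(s)$, and hence $\langle\nabla_xG,u\rangle=g'(s)$ wherever $G$ is differentiable. So every point of $E_u$ in the cell is $L$-escaping.

By Proposition 3, the plane meets $E_u$ in area $O(N^3L^2)$. Integrating over the bounded range of $x_0$ and summing over $U$ completes the proof. ∎

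## 4 The Decisions of EXPoSE

We first determine how flat a score function can be, and then derive the two main theorems.

For $P\in\mathcal P$ and $y\in\mathbb R^d$, let $X_y$ have the distribution $k(x,y)\,dP(x)/\eta_P(y)$, which is supported on $B$. Then
$$\eta_P(y+v)=\eta_P(y)\,e^{-|v|^2/2}\,\mathbb E\,e^{\langle v,X_y-y\rangle}. \tag{4}$$
Flatness at $y$ thus forces a bounded random vector to share its low moments with a Gaussian.

**Proposition 6:** Let $1\le m\le d$, $R<r_{p+1,m}$ and $q=2p$. There is $a>0$ such that, for all $P\in\mathcal P$ and $y\in B'$, every $m$-dimensional subspace $V$ contains a unit vector $v$ with $J_{\eta_P}(y,v)\ge a$.

**Proof:** The maximum of $J_{\eta_P}(y,v)$ over unit vectors $v\in V$ is continuous in $(P,y,V)$, which ranges over a compact space. It suffices to show that this maximum is never zero.

Suppose it is zero. Let $Z$ and $z_0$ be the orthogonal projections of $X_y-y$ and $y$ onto $V\cong\mathbb R^m$, so that $|Z+z_0|\le R$. By (4), $Z$ has the same moments of degree at most $2p$ as a standard Gaussian vector $\Gamma$ in $\mathbb R^m$.

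Define a polynomial $\Psi$ as follows.

* If $p+1=2j$, let $Q$ be the maximizer in (L1) for $\alpha=m/2-1$, and put $\Psi(z)=Q(|z|^2/2)$.
* If $p+1=2j+1$, let $Q$ be the maximizer for $\alpha=m/2$, and put $\Psi(z)=z_1Q(|z|^2/2)$.

In both cases $\deg\Psi\le p-1$ and $\Psi^2$ is even. The density of $|\Gamma|^2/2$ is proportional to $s^{m/2-1}e^{-s}$, and $\mathbb E[\Gamma_1^2\mid|\Gamma|]=|\Gamma|^2/m$. Hence $\mathbb E[|\Gamma|^2\Psi(\Gamma)^2]=r_{p+1,m}^2\,\mathbb E\Psi(\Gamma)^2$. We obtain the contradiction
$$0\le\mathbb E\big[(R^2-|Z+z_0|^2)\Psi(Z)^2\big]=\big(R^2-|z_0|^2-r_{p+1,m}^2\big)\,\mathbb E\Psi(\Gamma)^2<0.\qquad∎$$

We can now bound the worst-case margin
$$\mathcal M(\delta)=\sup_{P\in\mathcal P,\ \tau\in\mathbb R}\operatorname{vol}\{y\in B:|\eta_P(y)-\tau|\le\delta\}.$$

**Proposition 7:** The following bounds hold for all $\delta>0$.

* (a) If $d\ge2$ and $R<r_{p+1,d-1}$, then $\mathcal M(\delta)\le C\delta^{1/p}\log^3(2+1/\delta)$.
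* (b) If $R^2<d-1$, then $\mathcal M(\delta)\le C\delta$.
* (c) If $d=1$ and $R<r_{p+1,1}$, then $\mathcal M(\delta)\le C\delta^{1/(2p)}$.

**Proof:** Since $\mathcal M\le\operatorname{vol}(B)$, we may assume that $\delta$ is small. Let $q=2p$. The functions $\eta_P$ satisfy (2) with a common $M$.

(a) The function $\eta_P$ is entire, with $|\eta_P(\zeta)|\le e^{|\zeta|^2/2}$ on $\mathbb C^d$. By Cauchy's estimates, its Taylor polynomial $f_N$ of degree $N$ at the origin approximates it to within $C2^{-N}$ on the complex ball of radius $R+3$. By Cauchy's estimates again, the same holds on $B'$ for the derivatives up to order $q+1$.

Choose $N=O(\log(1/\delta))$ so that all these errors are at most $\delta$. By Proposition 6 with $m=d-1$, the polynomial $f_N-\tau$ satisfies the hypotheses of Proposition 5 with the constants $a/2$ and $M+1$. Within $B$ we have $\{|\eta_P-\tau|\le\delta\}\subseteq\{|f_N-\tau|<3\delta\}$, and the claim follows.

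(b) By (4), the Hessian of $\log\eta_P$ at $y$ is $\operatorname{Cov}(X_y)-I$. Its third derivatives are third cumulants of $X_y$, so they are uniformly bounded. Since $\operatorname{tr}\operatorname{Cov}(X_y)\le R^2$, the two smallest eigenvalues of the covariance are at most $R^2/(d-1)$. Write this number as $1-2\kappa$ with $\kappa>0$. We can then cover $B$ by a bounded number of closed balls, on each of which the Hessian is at most $-\kappa I$ on some fixed two-dimensional subspace.

Slice such a ball into discs parallel to that subspace. In each disc use polar coordinates about the maximizer of $\log\eta_P$ on the disc. Along every ray, $-\partial_r\log\eta_P\ge\kappa r$. Hence the part of the disc where $\log\eta_P$ lies in a given interval of length $t$ has area at most $2\pi t/\kappa$. Since $\eta_P\ge e^{-2R^2}$ on $B$, we may take $t=2\delta e^{2R^2}$.

(c) By Proposition 6, we can cut $B$ into a bounded number of intervals, on each of which some derivative of $\eta_P$ of order between $1$ and $2p$ has no zero. By Rolle's theorem, $\{|\eta_P-\tau|<2\delta\}$ has at most $4p+1$ components in each interval. By Proposition 2, each component has length $O(\delta^{1/(2p)})$. ∎

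The next construction shows that these exponents are attained once $R>r_{p,d}$.

**Proposition 8:** Let $R>r_{p,d}$. For every sufficiently small $\rho\ge0$ there are $P_0\in\mathcal P$ and $\tau_0>0$ such that $P_0\ge c\operatorname{vol}$ as measures on $B$, and
$$|\eta_{P_0}(y)-\tau_0|\le C\,\big||y|^2-\rho^2\big|^p\qquad(y\in B).$$

**Proof:** For an orthogonally invariant signed measure $\nu$ put $m_i(\nu)=\int|x|^{2i}d\nu$. Then
$$\int e^{\langle x,y\rangle-|y|^2/2}\,d\nu(x)=F_\nu(|y|^2),\qquad F_\nu(s)=e^{-s/2}\sum_{i\ge0}c_i\,m_i(\nu)\,s^i, \tag{5}$$
with constants $c_i>0$ depending only on $i$ and $d$. The standard Gaussian measure $\gamma$ has $F_\gamma\equiv1$.

Apply (L3) with $\alpha=d/2-1$ to the law of $|x|^2$ under $\gamma$. Use the Gauss rule for even $p$ and the Radau rule for odd $p$, with the single node $0$ if $p=1$. This gives a positive rule that is exact up to degree $p-1$ and whose largest node is $r_{p,d}^2<R^2$. So $(m_i(\gamma))_{0\le i<p}$ belongs to the convex cone generated by the vectors $(1,s,\dots,s^{p-1})$ with $s\in[0,R^2]$.

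It is an interior point of this cone. Otherwise a supporting hyperplane would give a nonzero polynomial of degree at most $p-1$ that is nonnegative on $[0,R^2]$ and vanishes at every node. The positive nodes would be double zeros, which makes $p$ zeros in total, a contradiction.

We may therefore subtract the moments of $\theta\operatorname{vol}|_B$ for some $\theta>0$ and represent the remainder by uniform measures on spheres. This yields an invariant measure $\nu_0\ge\theta\operatorname{vol}$ on $B$ with $m_i(\nu_0)=m_i(\gamma)$ for $i<p$. By (5), $F_{\nu_0}(s)=1+O(s^p)$.

For $b\in\mathbb R^p$ let $d\nu_b=d\nu_0+\sum_{i<p}b_i|x|^{2i}dx$ on $B$. Consider the linear system
$$\big(F_{\nu_b}(s),F'_{\nu_b}(s),\dots,F^{(p-1)}_{\nu_b}(s)\big)=(1,0,\dots,0)$$
in the unknown $b$. At $s=0$ it has the solution $b=0$. By (5), its matrix at $s=0$ is the product of an invertible triangular matrix and the Gram matrix of the functions $|x|^{2i}$ on $B$. By continuity, for $s=\rho^2$ small there is a small solution $b$, and $\nu_b\ge(\theta/2)\operatorname{vol}$.

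Put $dP_0=\tau_0e^{|x|^2/2}d\nu_b$, where $\tau_0$ is the normalizing constant. Then $\eta_{P_0}(y)=\tau_0F_{\nu_b}(|y|^2)$, and Taylor's theorem at $\rho^2$ gives the bound. ∎

We now come to the main theorems.

**Theorem 1:** For every dataset in $B$ and every $T\ge2$,
$$\mathbb E\sup_\tau\operatorname{vol}\big(A(\hat\eta_T,\tau)\,\triangle\,A(\eta_n,\tau)\big)\le
\begin{cases}
CT^{-1/(2p)}\log^3T&\text{if }d\ge2,\ R<r_{p+1,d-1},\\
CT^{-1/2}&\text{if }R^2<d-1,\\
CT^{-1/(4p)}&\text{if }d=1,\ R<r_{p+1,1}.
\end{cases}$$

**Proof:** Let $\xi=\max\{T^{-1/2},\sup_y|\hat\eta_T(y)-\eta_n(y)|\}$. By (1), $\mathbb E\xi\le2T^{-1/2}$. The two decisions can differ only where $|\eta_n-\tau|\le\xi$, so the left side is at most $\mathbb E\mathcal M(\xi)$. Apply Proposition 7, bound the logarithm using $\xi\ge T^{-1/2}$, and use Jensen's inequality. ∎

The threshold in [SEP15] is tuned by cross-validation. For $d\ge2$, our lower bound survives even the best possible tuning.

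**Theorem 2:** Let $R>r_{p,d}$. Put $\beta=1/(2p)$ if $d\ge2$, and $\beta=1/(4p)$ if $d=1$. There is a threshold $\tau_0$ with the following property. For every $T\ge1$, every $n\ge CT$ and every $T$-query algorithm, some dataset of size $n$ in $B$ makes the decision error at least $cT^{-\beta}$ with probability at least $1/8$.

For $d\ge2$ this remains true if the algorithm returns a score function $\hat\eta$ and is charged only the infimum over $t$ of the decision error of $A(\hat\eta,t)$.

**Proof:** We use Le Cam's two-point method [Tsy09]. Take $P_0$ and $\tau_0$ from Proposition 8, with a fixed $\rho\in(0,R)$ if $d\ge2$ and with $\rho=0$ if $d=1$. Let $\chi(x)=x_1$ if $d\ge2$, and $\chi(x)=R^2/3-x^2$ if $d=1$. In both cases $\int_B\chi=0$. Put $\delta=c_0T^{-1/2}$ and
$$dP_\pm=dP_0\pm\delta\chi\,dx\ \text{ on }B,\qquad\psi(y)=\int_B\chi(x)k(x,y)\,dx.$$
For small $c_0$ these are probability measures that dominate a fixed multiple of the volume on $B$. Hence $\mathrm{KL}(P_+\|P_-)\le C\delta^2$. Also $\eta_{P_\pm}=\eta_{P_0}\pm\delta\psi$.

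Draw a uniform sign $\omega$, and then draw the $n$ data points independently from $P_\omega$. Each newly read point is a fresh draw from $P_\omega$, so the algorithm can be simulated from $T$ independent samples. By Pinsker's inequality, for small $c_0$, any guess of $\omega$ based on its output is wrong with probability at least $1/4$.

For the constant $c_1>0$ chosen below, (1) and Markov's inequality show that
$$\sup_y|\eta_n(y)-\eta_{P_\omega}(y)|\le c_1\delta \tag{6}$$
with probability at least $7/8$, provided $n\ge8T/(c_0c_1)^2$. It remains to construct a guess of $\omega$ that is correct whenever (6) holds and the decision error is less than $cT^{-\beta}$.

*The case $d\ge2$.* The function $\psi$ is odd in $y_1$. Pairing each $x$ with its reflection in $\{x_1=0\}$ shows that $\psi(y)>0$ for $y_1>0$. Choose $c_1$ such that $\psi\ge3c_1$ on $B\cap\{y_1\ge\rho/2\}$. For a small constant $c_2$, the sets
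$$U_\pm=\big\{y:\ \pm y_1\ge\rho/2,\ \ \big||y|-\rho\big|\le c_2\delta^{1/p}\big\}$$
lie in $B$, and $|\eta_{P_0}-\tau_0|\le c_1\delta$ on them. They have a common volume $W\ge c\delta^{1/p}$. Under (6), the set $A(\eta_n,\tau_0)$ contains $U_{-\omega}$ and is disjoint from $U_\omega$.

Say that $\hat\eta$ *fits* a sign $\omega'$ if some set $A(\hat\eta,t)$ contains more than half of $U_{-\omega'}$ and less than half of $U_{\omega'}$. The sets $A(\hat\eta,t)$ are nested, so $\hat\eta$ fits at most one sign. Guess that sign if there is one. If (6) holds and $\operatorname{vol}(A(\hat\eta,t)\triangle A(\eta_n,\tau_0))<W/2$ for some $t$, the guess is correct. An algorithm that returns a set $\hat A$ is covered by taking $\hat\eta=-1_{\hat A}$.

*The case $d=1$.* Here
$$\psi(0)=\int_B(R^2/3-x^2)\big(e^{-x^2/2}-e^{-R^2/6}\big)dx>0.$$
Choose $c_1=\psi(0)/4$. For small $c_2$, on the interval $U=\{|y|\le c_2\delta^{1/(2p)}\}$ we have $\psi\ge3c_1$ and $|\eta_{P_0}-\tau_0|\le c_1\delta$. Under (6), all of $U$ is anomalous if $\omega=-$, and none of it is if $\omega=+$. Guess $\omega=-$ exactly when $\hat A$ contains more than half of $U$. The guess is correct if (6) holds and $\operatorname{vol}(\hat A\triangle A(\eta_n,\tau_0))<\operatorname{vol}(U)/2$.

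In both cases the decision error is at least $cT^{-\beta}$ with probability at least $1/4-1/8$. By averaging, this also holds for some fixed dataset. ∎

**Corollary 1:** Let $p$ be the largest integer with $r_{p,d}<R$, and let $\epsilon$ be sufficiently small.

* If $d\ge2$ and $R<r_{p+1,d-1}$, then $c\epsilon^{-2p}\le T(\epsilon)\le C\epsilon^{-2p}\log^{6p}(1/\epsilon)$. For $p=1$ the logarithm can be omitted.
* If $d\ge2$ and $R$ is arbitrary, then $c\epsilon^{-2p}\le T(\epsilon)\le C\epsilon^{-2p-2}\log^{6p+6}(1/\epsilon)$.
* If $d=1$ and $R\ne r_{p+1,1}$, then $T(\epsilon)=\Theta(\epsilon^{-4p})$.

For fixed $d$ we have $p\sim R^2/4$ as $R\to\infty$.

**Proof:** Combine Theorems 1 and 2. For the second item, Proposition 1 gives $R\le r_{p+1,d}<r_{p+2,d-1}$. The last statement follows from (L2), which gives $r_{p,d}^2\sim4p$. ∎

### 4.1 Level Sets of Gaussian Mixtures

Up to the factor $(2\pi)^{-d/2}$, the function $\eta_P$ is the density of the mixture $P*N(0,I)$. The same exponents therefore appear in a classical estimation problem.

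**Corollary 2:** Let $r_{p,d}<R<r_{p+1,\max\{1,d-1\}}$, and let $\beta$ be as in Theorem 2. Given $T$ independent observations from $P*N(0,I)$, consider estimating $A(\eta_P,\tau)$ with the volume of the symmetric difference as loss. The minimax risk over $P\in\mathcal P$ and $\tau$ is $T^{-\beta}$ up to logarithmic factors.

**Proof:** Adding Gaussian noise does not increase $\mathrm{KL}(P_+\|P_-)$. So the proof of Theorem 2 gives the lower bound, with (6) no longer needed.

For the upper bound we use the standard spectral cutoff estimator (compare [KG22]). Apply Fourier inversion to the empirical characteristic function on $\{|\zeta|\le\sqrt{2\log T}\}$. At each frequency the mean error is at most $T^{-1/2}$, and the true characteristic function is bounded in modulus by $e^{-|\zeta|^2/2}$. The expected uniform error is thus $O(T^{-1/2}\log^{d/2}T)$. Now argue as in Theorem 1. ∎

### 4.2 Discussion

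If the features are scaled to $[0,1]^d$, we can take $R^2=d/(4\sigma^2)$. For $d\ge2$, the decisions then converge at rate $T^{-1/2}$ on every dataset as soon as
$$\sigma^2>\frac{d}{4(d-1)}.$$
The KDD-CUP experiment of [SEP15], with $\sigma^2=5.6$, lies well inside this range. This is a statement about the rate only. Our constants depend on $d$ and $R$, and some come from compactness, so they do not predict the number of iterations observed there.

We have not determined the exponent inside the windows $r_{p,d-1}\le R\le r_{p,d}$. The margin bounds cannot in general be extended across them. For $d=2$ and $P$ uniform on the two points $(\pm1,0)$,
$$\log\eta_P(y)=-\tfrac12-\tfrac12y_2^2-\tfrac1{12}y_1^4+O(y_1^6).$$
Hence $\mathcal M(\delta)\ge c\delta^{3/4}$ for small $\delta$ already at $R=1$, the left end of the first window. We also do not know whether the logarithms in Theorem 1 can be removed.

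## 5 Conclusion

With the Gaussian kernel and bounded data, the decisions of EXPoSE can be reproduced from a number of points that does not depend on the dataset size. Unlike the cost of the model, this number has an exponent that depends on the bandwidth. For $d\ge2$ the exponent is $2$ while $R^2<d-1$, is at least $4$ once $R^2>d$, and grows like $R^2/2$. On each interval where we determine it, the stochastic gradient method of [SEP15] is optimal up to logarithmic factors, and neither adaptive sampling nor retuning the threshold improves it.
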